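# Connecting many terminals with adaptability: an approximation threshold at twice the recovery budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the adaptable robust connection problem of Adjiashvili and Zenklusen, one buys a network that must be repairable within a given budget after any $f$ edge failures. We study this problem in undirected graphs with an arbitrary terminal set. Each edge has a positive cost, which is used both for buying and for repairing. For every fixed $f$ and $\varepsilon>0$ we give two polynomial algorithms. The first is a constant-factor approximation that exceeds the recovery budget by a factor of at most $2+\varepsilon$. The second is an $O(\log n)$-approximation that exceeds it by at most $1+\varepsilon$. The value 2 is a threshold: when the number of terminals is unbounded, every fixed factor below 2 forces an approximation ratio of $\Omega(\log n)$ unless P = NP. We also prove that recognizing feasible solutions is coNP-complete for every fixed positive integer budget when $f$ is part of the input.

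*Keywords:* Robust optimization, Network design, Two-stage optimization, Adaptability, Approximation algorithms

## 1. Introduction

A network can be prepared for failures by installing redundant edges in advance, or by adding edges once the damage is known. Adjiashvili and Zenklusen [2] combined the two options in the *adaptable robust connection problem* (ARCP). It asks for a smallest edge set joining two vertices that can be reconnected with at most $r$ new edges after any $f$ failures.

Recourse can save a great deal. If every edge of a path has a private detour of $r$ edges, then the path alone suffices for $f=1$, whereas full protection takes $r+1$ times as many edges. Classical survivable network design therefore gives no ratio independent of $r$. The algorithms of [2] exploit recourse, but are confined to one failure, two terminals and unit costs. This paper treats any fixed number of failures, any terminal set and general costs.

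Let $G=(V,E)$ be an undirected graph with positive rational edge costs $c$, and put $n=|V|+|E|$. Let $U\subseteq V$ be a set of at least two terminals. An edge set is *connecting* if it joins all terminals. A *failure set* is a set of at most $f$ edges, where $f\ge1$. The *recovery cost* of $S\subseteq E$ under a failure set $F$ is
$$\rho(S,F)=\min\{c(R): R\subseteq E\setminus F,\ (S\setminus F)\cup R \text{ is connecting}\}.$$
We assume that no failure set separates the terminals in $G$, so this number is finite. It cannot increase when $S$ grows.

**Adaptable robust network problem (ARNP):**

*Input:* $G$, $c$, $U$, $f$, and a rational budget $r_F\ge0$ for every failure set $F$.

*Problem:* Find a cheapest connecting set $S$ with $\rho(S,F)\le r_F$ for all failure sets $F$.

ARCP is the case of two terminals, unit costs and a common budget $r_F=r$. An *$(\alpha,\beta)$-approximation* returns a connecting set $S$ with $c(S)\le\alpha\,\mathrm{OPT}$ and $\rho(S,F)\le\beta r_F$ for all $F$. Here OPT refers to the original budgets. The number of tolerated failures is never relaxed.

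**Main contribution.** For every fixed $f$ and every fixed $\beta>1$ other than 2, we determine the order of the best ratio attainable for ARNP in polynomial time, assuming P ≠ NP.

| Budget factor | Best ratio for fixed $f,\beta$ | Ratio of our algorithm |
|---|---|---|
| $\beta=1+\varepsilon$, $0<\varepsilon<1$ | $\Theta(\log n)$ | $2^{O(f)}\varepsilon^{-1}\log n$ |
| $\beta\ge 2+\varepsilon$, $0<\varepsilon\le1$ | $\Theta(1)$ | $O(f^5/\varepsilon)$ |

The algorithms (Theorem 8) are deterministic and apply in particular to ARCP with arbitrary $r$. The lower bound (Theorem 11) needs many terminals, but holds for unit costs and a common budget. If recovery is charged in the objective instead of being budgeted, we obtain an ordinary $O(f^5)$-approximation for fixed $f$, for both worst-case and expected cost. Finally, we settle the question in [2] of recognizing feasible solutions for fixed $r$.

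Section 2 discusses related work. Section 3 develops the algorithms, Section 4 proves the hardness results, and Section 5 lists open problems.

## 2. Related work

ARCP belongs to the area of recoverable robustness [14]. For $f=1$, the paper [2] gives an exact algorithm when $r=1$ and a 2-approximation for general $r$. Both respect the budget exactly, so our results do not subsume them. The same paper excludes ratios below 2 when $f$ and $r$ are part of the input, unless P = NP.

Much more is known without recourse. If all budgets are zero, Jain's algorithm [12] is a 2-approximation. If every budget is zero or unlimited, ARNP is a bulk-robust problem in the sense of [1]. For such problems Chekuri and Jain [5] obtain the ratio $\tilde O(f^2\log^2 n)$, even for arbitrary terminal pairs. Zhao, Tao and Xiao [18] solve single-pair problems with safe and vulnerable edges exactly when the demand and the number of failures are fixed. In two-stage robust Steiner problems [8,11] there is recourse, but the uncertainty concerns the terminals and the edges are reliable.

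We use several existing ideas. Building a network in rounds is standard in survivable network design [17]. Our analysis uses the prize-collecting clustering of Bateni, Hajiaghayi and Marx [3], and a marking rule from the construction of shallow-light trees [13]. The repeated sampling in Section 3.2 is inspired by quasi-uniform sampling for geometric covering [4,16].

## 3. A fixed number of edge failures

Fix a rational $0<\varepsilon\le1$. The algorithms start with a Steiner tree and enlarge it in $f+1$ rounds. The sets bought in different rounds are disjoint, so every failure set misses one of them. A round therefore has to handle only those failure sets that miss its own purchase.

### 3.1. Recovery plans

Consider a round that starts with a connected edge set $S$ whose vertex set $V(S)$ contains $U$. Obtain $H$ from $G$ by deleting the edges of $S$ and discarding all components disjoint from $V(S)$. Let $d$ denote distance in $H$ with respect to $c$.

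Fix a shortest-path forest of $H$ rooted at $V(S)$. The forest path from a vertex $q$ to its root is the *stub* $W_q$. Write $a(q)$ for this root and $h(q)=c(W_q)$.

A *link* is a pair $e=\{u,v\}$ of distinct vertices of $V(S)$ at finite distance. Its cost is $d_e=d(u,v)$, and buying it means buying a shortest $u$–$v$ path in $H$. For a vector $x$ on links, $x(I,J)$ is its total value on the links between $I$ and $J$.

The *parts* of a failure set $F$ are the vertex sets of the components of $(V(S),S\setminus F)$. There are at most $f+1$ parts.

**Definition 1.** An *item* for $F$ is a pair $(\mathcal K,q)$, where $\mathcal K$ is a nonempty set of parts and $q$ is a vertex, such that some tree in $H-F$ contains $q$ and meets every part in $\mathcal K$. Its *length* $\ell_F(\mathcal K,q)$ is the minimum cost of such a tree. The item *joins* the parts in $\mathcal K$ and the part containing $a(q)$.

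A *plan* $\pi$ for $F$ consists of at most $2f$ items and a set $D$ of pairs of parts. Viewed as hyperedges on the parts, the items and pairs must together connect all parts that contain terminals. The length $\ell(\pi)$ is the total length of the items.

The trees of the items will be added during recovery, while the pairs in $D$ will be connected by links bought in advance. Note that
$$h(q)\le \ell_F(\mathcal K,q).\tag{1}$$

**Definition 2.** A *fractional solution* consists of a vector $x\ge0$ on links, a vector $y\ge0$ on the vertices of $H$, and a probability distribution on the plans of each failure set. For every failure set, all distinct parts $C,C'$ and every vertex $q$, we require
$$\Pr[\{C,C'\}\in D]\le x(C,C'),\qquad \Pr[q\text{ is the vertex of some item}]\le y_q.\tag{2}$$
Its *cost* is $\sum_e d_ex_e+\sum_q h(q)y_q$.

For fixed $f$ there are polynomially many plans. The length of an item is found by trying one vertex in each of its parts and solving a Steiner tree problem with at most $f+2$ terminals [10]. Hence we can optimize over fractional solutions by linear programming.

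The following theorem shows that plans can imitate any network in all failure scenarios simultaneously.

**Theorem 3.** *For every $S^*\subseteq E$ there is a fractional solution of cost at most $232f\,c(S^*)/\varepsilon$ in which every plan drawn for a failure set $F$ has length at most $(1+\varepsilon/2)\rho(S^*,F)$.*

We need two lemmas.

**Lemma 4.** *There is a set $O$ with $S^*\cap E(H)\subseteq O\subseteq E(H)$ and $c(O)\le9c(S^*)/\varepsilon$ that has the following property. For every tree $Z$ in $H$ there is a component $O_Z$ of $(V(H),O)$ such that the edges of $Z\cap S^*$ outside $O_Z$ cost at most $\frac\varepsilon4c(Z\setminus S^*)$.*

**Proof.** We use prize-collecting clustering [3, Section 3, Lemmas 7 and 8 of the arXiv version]. Given a graph with edge costs and vertex potentials $\phi_v\ge0$, it provides a forest and numbers $z_{X,v}\ge0$, indexed by vertex sets $X$ and vertices $v\in X$, such that:

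- $\sum_Xz_{X,v}=\phi_v$ for every $v$;
- for every edge $e$, the sum of $z_{X,v}$ over all $X$ containing exactly one end of $e$ and all $v\in X$ is at most $c_e$;
- the forest costs at most $2\sum_v\phi_v$;
- the forest connects $u$ and $v$ whenever $z_{X,u}>0$ and $z_{X',v}>0$ for some sets $X,X'$ that both contain $u$ and $v$.

Apply this to $H$ after contracting the components of $S^*\cap E(H)$. Give each contracted component a potential of $4/\varepsilon$ times its cost, and all other vertices potential zero. Let $O$ consist of $S^*\cap E(H)$ and the forest. Then $c(O)\le(1+8/\varepsilon)c(S^*)$.

The image $\bar Z$ of $Z$ is connected and costs at most $c(Z\setminus S^*)$. Call a vertex $v$ of $\bar Z$ *exhausted* if no set $X$ with $z_{X,v}>0$ contains all vertices of $\bar Z$. For exhausted $v$, every $X$ with $z_{X,v}>0$ is crossed by an edge of $\bar Z$. The exhausted vertices therefore have total potential at most $c(Z\setminus S^*)$, and the edges of $S^*$ inside them cost at most $\varepsilon/4$ times this amount. All other vertices of $\bar Z$ lie in one component of the forest. □

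**Lemma 5.** *There are a set $\Lambda$ of links of total cost at most $8c(O)$ and vertices $b(q)\in V(S)$, for $q\in V(H)$, such that:*

1. *$d(a(q),b(q))\le4h(q)$, and in particular $b(q)=q$ for $q\in V(S)$;*
2. *$\Lambda$ connects $b(q)$ and $b(q')$ whenever $q,q'$ lie in one component of $(V(H),O)$.*

**Proof.** Visit all vertices of a component along a walk of length at most twice its cost. Mark the first position. At a later position $q$, let $q^\circ$ be the previous mark and $\tau$ the distance walked since then. Mark this position if $\tau\ge h(q)$. Since $h(q^\circ)\le\tau+h(q)$,
$$d(a(q^\circ),a(q))\le2\tau+2h(q).$$
This is at most $4\tau$ at a marked position and at most $4h(q)$ at an unmarked one.

Let $\Lambda$ join the roots of consecutive marks whenever these roots differ. For each $q$ fix one visit, and let $b(q)$ be the root of the last mark up to and including that visit. All claims follow. □

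**Proof of Theorem 3.** Let $w(q)$ be the total cost of the edges of $S^*$ incident with $q$. Put $y_q=1$ for $q\in V(S)$, and otherwise
$$y_q=\frac{16f\,w(q)}{\varepsilon\,h(q)}.$$
Start with the incidence vector of $\Lambda$. For every $q$ with $a(q)\ne b(q)$, add $y_q$ to the link $\{a(q),b(q)\}$, and call the result $x$. By Lemma 5 the cost is at most
$$8c(O)+5\sum_qh(q)y_q\le\frac{72+160f}{\varepsilon}\,c(S^*).$$

Fix $F$, put $\rho=\rho(S^*,F)$, and let $R$ be a recovery set attaining $\rho$. Choose a minimal $Y\subseteq(S^*\cup R)\setminus(S\cup F)$ such that $(S\setminus F)\cup Y$ is connecting. After contraction of the parts, $Y$ is a tree whose leaves are parts.

Split this tree at the parts. We obtain edge-disjoint trees $Z$ in $H-F$, each with its leaves in distinct parts and its other vertices outside $V(S)$. If $Z$ has $k_Z\ge2$ leaves, then $\sum_Z(k_Z-1)\le f$. Thus
$$\sum_Zk_Z\le2f,\qquad \sum_Zc(Z\setminus S^*)\le\rho.\tag{3}$$
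It suffices to make the plan connect the parts met by each $Z$. We always put into $D$ all pairs of parts joined by a link of $\Lambda$.

If $\rho=0$, each $Z$ lies in a component of $O$. Then $\Lambda$ connects its leaves, and no items are needed.

Now let $\rho>0$ and $\delta=\varepsilon\rho/(8f)$. Call the edges of $Z\cap S^*$ that lie in $O_Z$ *main edges*. By Lemma 4 and (3), the other edges of all the trees cost at most $(1+\varepsilon/4)\rho$ in total. For each $Z$ we distinguish two cases.

*Case 1: for some leaf $q$, every path of $Z$ starting at $q$ has main cost less than $\delta$.* Then $Z$ has main cost at most $k_Z\delta$. Use the item $(\mathcal K,q)$, where $\mathcal K$ consists of the parts met by $Z$.

*Case 2: every leaf starts a path of main cost at least $\delta$.* For each leaf choose an inclusion-minimal such path $P$ starting there. Let $P^-$ be $P$ without its last edge and last vertex, so $P^-$ has main cost less than $\delta$.

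We create one item $(\mathcal K,q)$ for each component $Z'$ of the union of the paths $P^-$. The set $\mathcal K$ consists of the parts of the leaves in $Z'$. To choose $q$, fix one of the paths $P$ starting in $Z'$ and draw one of its main edges with probability proportional to cost. Let $q$ be the end of this edge that comes first on $P$. Then $q$ lies in both $Z'$ and $O_Z$, and the item has length at most $c(Z')$.

If $a(q)$ and $b(q)$ lie in different parts, add this pair of parts to $D$. By Lemma 5, all vertices $b(q)$ obtained from $Z$ are connected by $\Lambda$. Hence the plan connects all parts met by $Z$.

In both cases $Z$ contributes at most $k_Z$ items. They are witnessed by disjoint subtrees of $Z$ of total main cost at most $k_Z\delta$. By (3) we have a plan of length at most
$$(1+\varepsilon/4)\rho+2f\delta=(1+\varepsilon/2)\rho.$$

It remains to check (2). A vertex $q\notin V(S)$ can occur only in Case 2, as the first end of a drawn edge $e\in S^*$. The pair $(q,e)$ is eligible for at most one item, because $e$ determines $Z$ and $q$ then determines $Z'$. If it is eligible, then
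$$h(q)\le c(P^-)\le(1+\varepsilon/4)\rho+\delta\le2\rho.$$
So it is drawn with probability at most $c_e/\delta\le16fc_e/(\varepsilon h(q))$. Summing over $e$ gives the second inequality in (2).

If a link of $\Lambda$ joins $C$ and $C'$, then $x(C,C')\ge1$. Otherwise $\{C,C'\}$ enters $D$ only through a drawn vertex $q$ whose link $\{a(q),b(q)\}$ joins these parts. The probability of this is at most the sum of the corresponding $y_q$, which is $x(C,C')$. □

### 3.2. Rounding links on a line

Independent rounding of $x$ would lose a logarithmic factor. We avoid this loss by using the fact that, in a depth-first order of $V(S)$, the parts of any failure set consist of few intervals.

**Lemma 6.** *Let links with positive costs $d_e$ be given on a linearly ordered set, together with a rational vector $x\ge0$ and an integer $k\ge1$. In polynomial time one can select links of total cost $O(k)\sum_ed_ex_e$ with the following property. Suppose that a 2-colouring of the ordered set changes colour at most $k$ times, and has monochromatic intervals $I,J$ of different colours with $x(I,J)\ge1$. Then some selected link has ends of different colours.*

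**Proof.** Write $\|x\|=\sum_ed_ex_e$ and call the $x$-value of a set of links its *mass*. Replacing points by runs of consecutive points, we may assume that no two links share an end. Denote the ends of $e$ by $u_e<v_e$. Put $\eta=1/56$.

We describe a step that selects links of cost $O(k)\|x\|$, including all links with $x_e\ge\eta$. It also declares some links with $x_e<\eta$ *exposed*, so that:

- (i) the exposed links contribute at most $\|x\|/50$ to $\|x\|$;
- (ii) for every colouring and all $I,J$ as in the statement, either a selected link is bichromatic, or the exposed links between $I$ and $J$ have mass at least $1/8$.

This suffices. Repeat the step with the vector that equals $8x$ on exposed links and zero elsewhere. By (i) the costs decrease geometrically. Each positive coordinate is multiplied by 8 or becomes zero, and it becomes zero once it reaches $\eta$. So the vector vanishes after polynomially many steps, and (ii) gives the lemma.

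To perform the step, select and remove all links with $x_e\ge\eta$, at cost at most $\|x\|/\eta$. If one of them joins $I$ and $J$, then (ii) holds for these intervals. We may thus assume that $x_e<\eta$ for all $e$.

*Blocks.* The *level* of $e$ is $\lfloor\log_2d_e\rfloor$. Let $m_i$ be the mass of the links of level at least $i$. Starting from the trivial partition and descending through the integer levels, we construct nested partitions $\mathcal P_i$ into intervals, called *blocks*.

To obtain $\mathcal P_i$, give both ends of each link $e$ of level at least $i$ the weight $x_e$. Scan every block of $\mathcal P_{i+1}$, cutting whenever the weight of the current piece reaches $\eta$. Then:

(∗) The links of level at least $i$ with an end in a given block of $\mathcal P_i$ have mass at most $2\eta$.

The number $\kappa_i=|\mathcal P_i|-1$ is at most $(2/\eta)\sum_{j\ge i}m_j$. Consequently,
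$$\sum_i2^i\kappa_i\le\frac4\eta\sum_j2^jm_j\le\frac8\eta\|x\|.\tag{4}$$
For a link $e$ of level $i$, let $B(e)$ and $B'(e)$ be the blocks of $\mathcal P_i$ containing $u_e$ and $v_e$.

*First selection.* For each $i$, scan the links of level $i$ with $B(e)\ne B'(e)$ four times: by increasing and decreasing $u_e$, and by increasing and decreasing $v_e$. Each scan builds its own bipartite graph on two copies of $\mathcal P_i$. A link $e$ corresponds to the edge from the first copy of $B(e)$ to the second copy of $B'(e)$. Select $e$ and insert this edge unless its nodes are already adjacent or joined by $2k+1$ internally disjoint paths.

The resulting simple graph has no $(2k+2)$-connected subgraph, since by Menger's theorem the last edge of such a subgraph would have been rejected. Mader's theorem [15] states that average degree at least $4p$ forces a $p$-connected subgraph. Each scan therefore selects $O(k\kappa_i)$ links (none if $\kappa_i=0$). By (4), their total cost is $O(k)\|x\|$.

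*Second selection.* For each link $e$, consider the other links $g$ whose level is at least that of $e$ and for which $u_e\in B(g)$ and $v_e\in B'(g)$. Divide them into four classes, according to whether $u_g>u_e$ and whether $v_g>v_e$. Sort each class by nondecreasing level. If a class has mass at least $\eta$, call its shortest initial segment of mass at least $\eta$ a *witness set* of $e$.

Sample each link $g$ independently with probability $\min\{1,6x_g/\eta\}$. A witness set is missed with probability at most $\exp(-6)<1/400$. Let $\nu(e)$ count the missed witness sets of $e$. The quantity
$$\frac\eta6\sum_{g\text{ sampled}}d_g+100\sum_ed_ex_e\nu(e)$$
has expectation at most $2\|x\|$. Its conditional expectations are explicit sums of products, so we can find deterministically a sample for which it is at most $2\|x\|$. Select this sample, and expose $e$ if $\nu(e)>0$. This gives the cost bound and (i).

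*Proof of (ii).* Let $I$ lie to the left of $J$, and suppose that no selected link is bichromatic. For a link $e$ between $I$ and $J$, say that $B(e)$ *overhangs* on the left or right if it contains a point on that side of $I$. Define overhanging for $B'(e)$ with respect to $J$.

We first claim that it is impossible for one block of $e$ not to overhang while the other overhangs on at most one side. By symmetry, suppose that $B'(e)\subseteq J$ and that $B(e)$ does not overhang on the right. The two blocks differ, and $e$ was rejected in the scan by decreasing left ends.

At most $k$ blocks of this level are not monochromatic, and they account for at most $2k$ nodes. So at the time of rejection, the nodes of $e$ were joined by a path whose inner nodes are monochromatic blocks. The first link of this path has its left end in $B(e)$ and to the right of $u_e$, hence in $I$. The last link has its right end in $J$. Consecutive links have ends in a common monochromatic block. Some link of the path is therefore bichromatic, a contradiction. This proves the claim.

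Next consider the links between $I$ and $J$ for which $B(e)$ overhangs on both sides. The block of one of lowest level contains $I$, and thus all their left ends. By (∗) they have mass at most $2\eta$. The same holds for $B'(e)$.

Hence links of mass at least $1-4\eta$ have both blocks overhanging on exactly one side. Among them, a set $M$ of mass at least $1/4-\eta$ has the same pair of directions. Assume that both directions are left. In the other cases, reverse the corresponding inequalities below.

Sort $M$ by nondecreasing level, and let $e^*$ be its last link. All blocks $B(e)$ with $e\in M$ contain the first point of $I$, so they form an increasing chain. The same holds for the blocks $B'(e)$.

Let $e\in M$ be followed in this order by mass at least $5\eta$. By (∗), later links of mass at least $\eta$ have no end in $B(e)\cup B'(e)$. Every such link $g$ satisfies
$$u_g>u_e,\qquad v_g>v_e,\qquad u_e\in B(g),\qquad v_e\in B'(g).$$
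The corresponding class of $e$ thus has a witness set $N$, and no member of $N$ has a higher level than $e^*$.

For $g\in N$, both $B(g)$ and $B(e^*)$ contain $u_e$, so $B(g)\subseteq B(e^*)$. Since $u_g>u_e$ and $B(e^*)$ does not overhang on the right, $u_g\in I$. Likewise $v_g\in J$. All links of $N$ are therefore bichromatic. None was sampled, so $e$ is exposed.

The links of $M$ that are followed by mass less than $5\eta$ have total mass at most $6\eta$. The exposed mass between $I$ and $J$ is thus at least $1/4-7\eta=1/8$. □

### 3.3. The approximation algorithms

The two algorithms differ in how they treat stubs. One adds them during recovery, which by (1) at most doubles the length of a plan. The other buys enough stubs in advance.

**Lemma 7.** *Let a fractional solution of cost $\Gamma$ and a number $\lambda\in\{1,2\}$ be given. For fixed $f$, one can find in polynomial time a set $A\subseteq E\setminus S$ such that $S\cup A$ is connected and:*

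1. *$c(A)=O(f^3)\Gamma$ if $\lambda=2$, and $c(A)\le2^{O(f)}\Gamma\log n$ if $\lambda=1$;*
2. *for every failure set $F$ disjoint from $A$, the plan $\pi$ drawn for $F$ satisfies $\rho(S\cup A,F)\le\lambda\,\ell(\pi)$ with probability at least $1/3$.*

**Proof.** Order $V(S)$ by a depth-first preorder of a spanning tree of $S$. Apply Lemma 6 to $9f^2x$ with $k=2f$, and buy the selected links. They cost $O(f^3)\Gamma$.

Consider a failure set $F$ disjoint from everything bought in this proof. Each rooted subtree is an interval of the order. Hence $V(S)$ splits into at most $2f+1$ intervals, each contained in a part. Call a pair of parts $\{C,C'\}$ *strong* if two of these intervals, $I\subseteq C$ and $J\subseteq C'$, satisfy $x(I,J)\ge1/(9f^2)$.

A strong pair is connected in $(S\cup A)\setminus F$. Otherwise, colour the vertices of $V(S)$ in the component of $C$ black and the rest white. This colouring changes at most $2f$ times and makes no bought link bichromatic, contrary to Lemma 6.

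There are at most $f(2f+1)\le3f^2$ pairs of intervals. By (2), the probability that $D$ contains a pair that is not strong is at most $1/3$.

*The case $\lambda=2$.* Define the *load* of an edge $e$ as $\sum_{q:e\in W_q}y_q$, and buy all edges of load at least $1/(3f)$. They cost at most $3f\Gamma$. Loads do not decrease towards the roots, so $S\cup A$ is connected.

Every edge of $F$ has load below $1/(3f)$. By (2), the probability that $F$ meets the stub of some item is at most $1/3$. So with probability at least $1/3$, all pairs in $D$ are strong and all stubs of items survive. Adding the trees and stubs of the items then connects the terminals. By (1), this costs at most $2\ell(\pi)$.

*The case $\lambda=1$.* For every failure set $F$, set of parts $\mathcal K$ and part $C$, list the vertices $q$ for which $(\mathcal K,q)$ is an item and $a(q)\in C$. Sort the list by nondecreasing $\ell_F(\mathcal K,q)$. Put $\theta=1/(3(f+1)2^{f+1})$. If the list has $y$-value at least $\theta$, call its shortest initial segment of value at least $\theta$ a *target*.

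There are $n^{O(f)}$ targets, and $y/\theta$ is a fractional hitting set for them. With costs $h(q)$, the greedy algorithm finds a hitting set within a factor $1+\ln N$ of the fractional optimum, where $N$ is the number of targets [6]. Buy the stubs of its vertices. This keeps the network connected and costs $O(f\log n)\Gamma/\theta$.

Call an item *bad* if its list has no target, or if its vertex strictly precedes the last vertex of the target. In each list the vertices of bad items have $y$-value less than $\theta$. There are at most $(f+1)2^{f+1}$ lists for $F$, so a plan contains a bad item with probability at most $1/3$.

Any other item can be replaced by one that joins the same parts, is no longer, and has a bought stub. So with probability at least $1/3$, the trees of these replacements connect the terminals at cost at most $\ell(\pi)$. □

**Algorithm ARNP($\lambda$):**

1. Let $S$ be a 2-approximate Steiner tree for $U$.
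2. Repeat $f+1$ times:
   - find a cheapest fractional solution for $S$ that uses, for each $F$, only plans of length at most $(1+\varepsilon/2)r_F$;
   - compute $A$ by Lemma 7 and replace $S$ by $S\cup A$.
3. Return $S$.

**Theorem 8.** *For every fixed $f\ge1$ and $0<\varepsilon\le1$, ARNP has a deterministic polynomial $(O(f^5/\varepsilon),\,2+\varepsilon)$-approximation and a deterministic polynomial $(2^{O(f)}\varepsilon^{-1}\log n,\,1+\varepsilon)$-approximation.*

**Proof.** The initial tree costs at most $2\,\mathrm{OPT}$. Apply Theorem 3 to an optimal set $S^*$. It shows that the linear program of every round is feasible and has value $O(f/\varepsilon)\mathrm{OPT}$. Summing the bounds of Lemma 7 over the $f+1$ rounds gives the stated ratios.

Every failure set $F$ is disjoint from the purchase of some round. After that round its recovery cost is at most $\lambda(1+\varepsilon/2)r_F$, and later rounds cannot increase it. □

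### 3.4. Other two-stage formulations

When recovery is paid for, the loss in the budget becomes part of the approximation ratio.

**Corollary 9.** *For fixed $f$ and given weights $\omega,\omega_F\ge0$, each of the objectives*
$$c(S)+\omega\max_F\rho(S,F)\qquad\text{and}\qquad c(S)+\sum_F\omega_F\,\rho(S,F)$$
*can be minimized over connecting sets within a factor $O(f^5)$ in polynomial time.*

**Proof.** For the first objective, let $r^*$ be the largest recovery cost of an optimal set. It is zero or lies between the smallest edge cost and $c(E)$. Trying zero and the powers of two in this range (rounded upwards), we meet a common budget $r$ with $r^*\le r\le2r^*$. The first algorithm of Theorem 8, with $\varepsilon=1$, then gives recovery cost at most $6r^*$ and the required ratio. The candidates can be compared exactly, since for connected $S$ the value $\rho(S,F)$ is given by a Steiner tree problem on at most $f+1$ contracted parts.

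For the second objective, take $\lambda=2$ and $\varepsilon=1$. Allow all plans, and add $\sum_F\omega_F\mathbb E[\ell(\pi)]$ to the objective of each linear program. By Theorem 3, each program has value $O(f)$ times the optimum. The purchases therefore total $O(f^5)$ times the optimum. If $F$ misses the purchase of a round, Lemma 7 bounds its final recovery cost by $6\,\mathbb E[\ell(\pi)]$ in that round. Summing over all rounds bounds the weighted recovery cost by $O(f^2)$ times the optimum. □

**Remark 10.** It is suggested in [2] to drop the requirement that $S$ be connecting. For two terminals and a common budget $r$, Theorem 8 extends to this variant with a further factor $O(1/\varepsilon)$ in cost. Return the empty set if all its recovery costs are at most $(1+\varepsilon)r$. Otherwise an optimal set $S^*$ costs more than $\varepsilon r$, because $\rho(\emptyset,F)\le c(S^*)+r$. Adding its recovery set for $F=\emptyset$ gives a feasible connecting set of cost at most $(1+1/\varepsilon)c(S^*)$.

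## 4. Complexity of ARNP

We first show that the logarithm in Theorem 8 is unavoidable for every fixed budget factor below 2.

**Theorem 11.** *For every fixed $f\ge1$ and $1\le\beta<2$ there is $\gamma>0$ such that ARNP has no polynomial $(\gamma\ln n,\beta)$-approximation unless P = NP. This holds for unit costs and a common budget, with the terminal set and the budget part of the input.*

**Proof.** Set Cover is NP-hard to approximate within some constant multiple of the logarithm of the instance size [9]. Take an instance with elements $1,\dots,p$, sets $X_1,\dots,X_m$ and optimum $k$. Put $r=p$.

Create terminals $s,t_1,\dots,t_p$. Join $s$ to each $t_i$ by $f$ *short paths* of two edges. For every $j$ create a vertex $q_j$, and join it by a *leg* of $r$ edges to $s$ and to each $t_i$ with $i\in X_j$. All these paths are internally disjoint. All costs are 1 and all budgets are $r$.

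Buy the short paths and, for each set $X_j$ of an optimal cover, the leg from $q_j$ to $s$. A failure set separates the terminals in this network only if it meets all $f$ short paths of one terminal $t_i$. No other edge has then failed, and one leg reconnects $t_i$. Hence
$$\mathrm{OPT}\le2fp+kr\le(2f+1)kr.$$

Conversely, suppose that all recovery costs of $S$ are at most $\beta r$. Let the $f$ edges at $t_i$ on short paths fail. Any remaining path from $t_i$ to $s$ begins with two complete legs at some $q_j$ with $i\in X_j$. Thus $S$ contains at least $(2-\beta)r$ edges on the legs at $q_j$.

The indices $j$ for which $S$ has this many edges on the legs at $q_j$ therefore form a cover, of size at most $|S|/((2-\beta)r)$. So an $(\alpha,\beta)$-approximation gives the ratio $\alpha(2f+1)/(2-\beta)$ for Set Cover. The graph has polynomial size, and the theorem follows. □

Our algorithms enumerate failure sets. For variable $f$, checking feasibility was shown to be hard in [2] when $r$ is also variable, and the case of fixed $r$ was left open.

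**Proposition 12.** *For every fixed integer $r\ge1$, deciding whether a given set is feasible for ARCP is coNP-complete when $f$ is part of the input.*

**Proof.** A violating failure set can be checked by a shortest-path computation. For hardness, we use the NP-complete problem of deciding whether deleting at most $f$ edges of a connected graph can pairwise separate given vertices $v_0,\dots,v_{r+1}$ [7].

Extend each $v_i$ to a clique by adding $f+1$ new vertices, and let $S$ consist of all edges present so far. For $0\le i\le r$, add a perfect matching between the new vertices of cliques $i$ and $i+1$. These matchings do not belong to $S$. The terminals are $v_0$ and $v_{r+1}$.

After at most $f$ failures, every clique is still connected and every matching retains an edge. If $S\setminus F$ separates all the $v_i$ pairwise, recovery needs an edge from each of the $r+1$ matchings. Otherwise at least one matching can be skipped. Thus $S$ is infeasible exactly when the required separation exists. □

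## 5. Conclusions

For a fixed number of failures, the approximability of ARNP changes at twice the recovery budget. Above this value the ratio is constant. Strictly between 1 and 2 it is logarithmic, unless P = NP. The following questions are not settled here.

- Is a constant ratio possible with budget factor exactly 2?
- For two terminals and fixed $f$, is a constant ratio possible with budget factor $1+\varepsilon$? Theorem 11 does not exclude this.
- What is the best dependence on $f$ in Theorem 8?
- Do the results extend to arbitrary terminal pairs, where the first-stage network may be disconnected? Our bounds on the numbers of parts and intervals use connectedness.
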